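\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arcoth}{arcoth}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Approximate Sorting and the Number of Equilibria in Two-Good HARA Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
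\maketitle

\begin{abstract}
We ask how many equilibrium prices a two-good exchange economy can have when its types share a HARA Bernoulli utility with curvature $\gamma$, differ in patience, and hold strictly positive endowments. \citet{LM2026} obtain uniqueness when endowments are sorted by patience. We let the ordering of the shifted endowment ratios fail by a factor of at most $M$, and we allow any finite number of types.

Our main result determines the largest number $N(\gamma,M)$ of interior equilibria up to absolute constants. For all $\gamma>2$ and $M>1$,
\[
N(\gamma,M)\asymp 1+\frac{\arcosh(\gamma-1)}{\arcoth\bigl(M^{(\gamma-1)/(4\gamma)}\bigr)} .
\]
The count thus grows like $M^{(\gamma-1)/(4\gamma)}$ for fixed $\gamma$. For fixed $M$ it grows like $\log\gamma$, and we find the leading constant. The lower bounds come from economies whose shifted endowments all lie within a factor $M^{1/4}$ of one bundle. In the CRRA case every equilibrium is interior.

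We also find the exact range of $(\gamma,M)$ in which uniqueness is guaranteed, corner equilibria included. Outside this range, if the HARA shift is positive, there is no finite bound once corner equilibria are counted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A uniqueness theorem lets an equilibrium model deliver a single prediction. Its hypotheses, however, will seldom hold exactly in a population with many types. One therefore wants to know how much multiplicity a given violation of the hypotheses can create, and whether that amount increases with the number of types.

General theory gives no protection here. By the Sonnenschein--Mantel--Debreu theorem in the form due to \citet{Mantel1976}, even homothetic consumers can generate any number of equilibria. A bound has to use both the shape of preferences and the way endowments are distributed across them.

Our starting point is the sorting theorem of \citet{LM2026}. There are two goods, a common HARA Bernoulli utility with curvature $\gamma>1$, and $I$ patience types. If holdings of the first good rise with patience and holdings of the second fall, the market-clearing equation has one solution, whatever $I$ and $\gamma$ are. The CRRA case is due to \citet[Proposition~5]{GW2018}, and a two-type HARA version appears in \cite{LM2024}. Without sorting, uniqueness is proved in \cite{LM2022} for $\gamma\le I/(I-1)$, while \citet{TW2017} construct two-type CRRA economies with three equilibria when $\gamma>2$. Geanakoplos and Walsh suggest that limited endowment heterogeneity should be harmless, and \cite{LM2026} leaves unsorted economies near equal shares for future work.

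Other recent criteria restrict tastes and endowments jointly; see \citet{Won2023} and the survey \cite{TW2024}. The closest to ours is that of \citet{CW2026}. For CES economies with any number of goods, they prove uniqueness when
$1/\gamma>\tau_B(\tau_E+\tau_B)/(1+\tau_B^2)$, where $\tau_B$ and $\tau_E$ are the Birkhoff contraction coefficients of the taste and endowment matrices. For $\gamma>2$ this requires a bound on the dispersion of tastes, and it gives no information when it fails. On the side of multiplicity, \citet{GT1997} and \citet{GKQ2022} construct economies with many equilibria, and \citet{KS2010} develop algebraic upper bounds for economies of a given size. In the present model, Descartes' rule of signs allows $2I-1$ interior equilibria. We know of no earlier bound that applies where uniqueness fails and is independent of $I$.

We give such a bound, together with examples that match it.

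\medskip
\noindent\textbf{Main contribution.}
Endowments are strictly positive throughout. Let $(E_i,F_i)$ be the endowment of type $i$ after the HARA shift. Call the economy \emph{$M$-sorted} if
\[
\frac{E_i}{F_i}\le M\,\frac{E_j}{F_j}\qquad\text{whenever $j$ is more patient than $i$.}
\]
The sorting condition of \cite{LM2026} implies this with $M=1$. Let $N(\gamma,M)$ be the largest number of interior equilibrium prices of an $M$-sorted economy, with any finite number of types and any patience parameters. Theorem~\ref{thm:main} shows that, for all $\gamma>2$ and $M>1$, $N(\gamma,M)$ lies between two absolute multiples of $1+G(\gamma,M)$, where
\begin{equation}\label{eq:G}
G(\gamma,M):=\frac{\arcosh(\gamma-1)}{\arcoth(M^{\alpha})},
\qquad \alpha:=\frac{\gamma-1}{4\gamma}.
\end{equation}
For fixed $\gamma>2$ the order of growth is therefore $M^\alpha$. For fixed $M>1$ the theorem gives the sharper statement
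\begin{equation}\label{eq:asymp}
N(\gamma,M)=\frac{\log\gamma}{2\arcoth(M^{1/4})}+O_M(\log\log\gamma),
\qquad\gamma\to\infty .
\end{equation}

The lower bounds rest on the observation that, after a change of the price variable, the HARA demand kernel is a multiple of the Poisson kernel of the unit disc. We can then prescribe market clearing by choosing an analytic function, and read a population off its boundary values. The upper bounds use two classical devices: Blaschke's inequality for bounded analytic functions \cite{Garnett}, and the Chebyshev--Markov rational functions \cite{BE1995}.

Two more elementary results complete the picture. Every $M$-sorted economy has a unique equilibrium price, corner equilibria included, if and only if
\begin{equation}\label{eq:threshold}
(\gamma-1)\left(\frac{M^{1/4}-1}{M^{1/4}+1}\right)^{2}\le1 .
\end{equation}
If \eqref{eq:threshold} fails and the HARA shift is positive, $M$-sorted economies can have arbitrarily many equilibria in which some types consume at a corner. The restriction to interior equilibria in the main theorem is thus necessary. It is automatic under CRRA.

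\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:upper} proves the upper bounds and the main theorem. Section~\ref{sec:corner} treats uniqueness and corners. Sections~\ref{sec:econ} and~\ref{sec:conclusion} interpret the results and conclude.

\section{The economy and approximate sorting}\label{sec:model}

\subsection{Primitives}

We use the model and notation of \cite{LM2026}. Each of $I\ge2$ types has an endowment $(e_i,f_i)\in\R^2_{++}$, consumption set $\R^2_+$, and utility $u_H(x)+\beta_iu_H(y)$ with $\beta_i>0$, where
\[
u_H(z)=\frac{\gamma}{1-\gamma}\Bigl(b+\frac a\gamma z\Bigr)^{1-\gamma},
\qquad a>0,\quad b\ge0,\quad\gamma>1 .
\]
Ties among the $\beta_i$ are allowed. Put
\[
\eps=\frac1\gamma,\quad\theta=\frac1{\gamma-1},\quad\sigma_i=\beta_i^\eps,\quad
h=\frac b{a\eps},\quad E_i=e_i+h,\quad F_i=f_i+h .
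\]
If $p$ is the relative price of good $x$, we write $r=p^{1-\eps}$, so that $p^\eps=r^\theta$ and $p=r^{1+\theta}$.

\begin{definition}[Approximate sorting]
Let $M\ge1$. The economy is \emph{$M$-sorted} if $E_i/F_i\le M E_j/F_j$ whenever $\sigma_i<\sigma_j$.
\end{definition}

Every economy is $M$-sorted for some $M$. A sufficient condition, which makes no reference to patience, is that shares be nearly equal: for some $\bar E,\bar F>0$,
\begin{equation}\label{eq:near}
M^{-1/4}\le E_i/\bar E\le M^{1/4},\qquad
M^{-1/4}\le F_i/\bar F\le M^{1/4}\qquad\text{for all }i .
\end{equation}

\subsection{Demand and market clearing}

Define
\[
\phi_i(r)=\frac{F_i-\sigma_iE_ir^\theta}{r+\sigma_i},\qquad
A(r)=\sum_i\frac{F_i}{r+\sigma_i},\qquad
B(r)=\sum_i\frac{\sigma_iE_i}{r+\sigma_i},
\]
and let $\Phi=\sum_i\phi_i=A-r^\theta B$. Up to the factor $\prod_i(r+\sigma_i)$, $A$ and $B$ are the polynomials of \cite{LM2026}. That paper works with the interior demand formula. Since the constraints $x,y\ge0$ can bind when $b>0$, we record the full formula.

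\begin{lemma}[Demand]\label{lem:demand}
The net demand of type $i$ for good $x$ is $r^{-\theta}\hat\phi_i(r)$, where
\[
\hat\phi_i(r)=\min\bigl\{f_i/r,\ \max\{-e_ir^\theta,\ \phi_i(r)\}\bigr\}.
\]
If $b=0$, demand is always interior.
\end{lemma}

\begin{proof}
In the variables $X=x+h$ and $Y=y+h$, the first-order condition and the budget equation give
\begin{equation}\label{eq:XY}
X_i=\frac{pE_i+F_i}{p+\sigma_ip^\eps}>0,\qquad Y_i=\sigma_ip^\eps X_i>0 .
\end{equation}
Hence $X_i-E_i=r^{-\theta}\phi_i(r)$. Utility is strictly concave along the budget line, so the constrained net demand is the point of $[-e_i,f_i/p]$ nearest to this number.
\end{proof}

An equilibrium is \emph{interior} if every type consumes a positive amount of both goods. Let $N(\gamma,M)$ be the supremum of the number of interior equilibrium prices over all $M$-sorted economies with the given $a,b,\gamma$.

\begin{lemma}[Reduction]\label{lem:reduction}
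$N(\gamma,M)$ is the supremum of the number of positive zeros of $\Phi$ over all finite $M$-sorted lists of positive triples $(\sigma_i,E_i,F_i)$. In particular, it is at least $1$ and does not depend on $a$ or $b$.
\end{lemma}

\begin{proof}
Every interior equilibrium is a zero of $\Phi$. Conversely, take a list and finitely many zeros of its $\Phi$, and multiply all $E_i,F_i$ by a common factor. This preserves the zeros and $M$-sortedness, and multiplies $X_i,Y_i$ in \eqref{eq:XY} by the same factor. For a large factor, all of $E_i,F_i,X_i,Y_i$ exceed $h$ at the chosen zeros, which are then interior equilibria. Finally, $\Phi$ is positive near $0$ and negative for large $r$, so it has a zero.
\end{proof}

\subsection{Two symmetries}

Two operations on lists preserve $M$-sortedness. \emph{Rescaling} by $t>0$ replaces $(\sigma_i,E_i,F_i)$ with $(\sigma_i/t,E_i,F_i/t^{1+\theta})$, and turns $\Phi(r)$ into $t^{-\theta}\Phi(tr)$. \emph{Reflection} replaces $(\sigma_i,E_i,F_i)$ with $(1/\sigma_i,F_i,E_i)$, and turns $\Phi(r)$ into $-r^{\theta-1}\Phi(1/r)$.

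In Sections~\ref{sec:lower} and~\ref{sec:upper} we assume $\gamma>2$ and $M>1$. Then
\[
0<\theta<1,\qquad \lambda:=1-\theta=\theta(\gamma-2),\qquad
\alpha=\frac1{4(1+\theta)}\in\Bigl(\frac18,\frac14\Bigr).
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Nearly equal shares allow many equilibria}\label{sec:lower}

The construction has two steps. We first turn an analytic function into an economy. We then choose a function that agrees with the price term $\theta\log r$ to high order at one point while staying small on the unit circle.

For $\delta>0$ put
\[
\chi=\cosh\delta,\qquad L(\delta)=\log\coth\frac\delta2=2\artanh(e^{-\delta}),\qquad
g(\delta)=\frac{\delta}{\sinh\delta}.
\]
The function $g$ is decreasing, $e^{-\delta}\le g(\delta)\le1$, and $L'(\delta)=-g(\delta)/\delta$. Let
\begin{equation}\label{eq:R}
R(\zeta)=\frac{1+2\chi\zeta+\zeta^2}{1-2\chi\zeta+\zeta^2},\qquad\text{so that}\qquad
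\log R(\zeta)=4\sum_{k\text{ odd}}\cosh(k\delta)\,\frac{\zeta^k}k
\end{equation}
for $|\zeta|<e^{-\delta}$. The series follows from $1\pm2\chi\zeta+\zeta^2=(1\pm e^\delta\zeta)(1\pm e^{-\delta}\zeta)$. The map $R$ is an increasing bijection from $(-e^{-\delta},e^{-\delta})$ onto $(0,\infty)$.

\begin{lemma}[From analytic functions to economies]\label{lem:realize}
Let $P$ be an entire function with real Taylor coefficients such that
\begin{equation}\label{eq:Pcond}
|\im P|<\pi\quad\text{and}\quad 2L(\delta)+|\re P|<\tfrac12\log M\qquad\text{on }|\zeta|=1 .
\end{equation}
Suppose that $P-\theta\log R$ takes nonzero values of alternating sign at $n+1$ successive points of $(-e^{-\delta},e^{-\delta})$. Then some economy satisfying \eqref{eq:near} has at least $n$ interior equilibrium prices.
\end{lemma}

\begin{proof}
We start with a continuum of types $\varphi\in[0,\pi]$, defined by
\[
\sigma(\varphi)=\frac{\chi+\cos\varphi}{\chi-\cos\varphi},\qquad
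E(\varphi)=\frac{\re e^{-P(e^{\ii\varphi})/2}}{\chi+\cos\varphi},\qquad
F(\varphi)=\frac{\re e^{P(e^{\ii\varphi})/2}}{\chi-\cos\varphi}.
\]
Both $E$ and $F$ are positive because $|\im P|<\pi$. Moreover $F/E=\sigma e^{\re P}$ and $|\log\sigma|\le2L(\delta)$, so $|\log(F/E)|<\frac12\log M$.

A direct computation gives
\[
\frac1{(\chi-\cos\varphi)\,(R(\zeta)+\sigma(\varphi))}
=\frac{1-2\chi\zeta+\zeta^2}{2\chi(1-\zeta^2)}\cdot
\frac{1-\zeta^2}{1-2\zeta\cos\varphi+\zeta^2}.
\]
The last factor is the Poisson kernel. Apply Poisson's formula to $\re e^{\pm P/2}$, whose boundary values are even in $\varphi$. For real $\zeta$ with $|\zeta|<e^{-\delta}$ and $r=R(\zeta)$, we obtain
\begin{equation}\label{eq:poisson}
\int_0^\pi\frac{F-\sigma Er^\theta}{r+\sigma}\,d\varphi
=\frac{\pi(1-2\chi\zeta+\zeta^2)}{2\chi(1-\zeta^2)}
\Bigl(e^{P(\zeta)/2}-r^\theta e^{-P(\zeta)/2}\Bigr).
\end{equation}
The right-hand side has the sign of $P(\zeta)-\theta\log R(\zeta)$.

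Now let $\varphi_i$ be the $i/I$ quantile of the probability density proportional to $\sqrt{EF}$, and set
\[
\sigma_i=\sigma(\varphi_i),\qquad F_i=1/E_i=\sqrt{F(\varphi_i)/E(\varphi_i)} .
\]
This list satisfies \eqref{eq:near}. As $I\to\infty$, $\Phi(r)/I$ converges to a positive multiple of \eqref{eq:poisson}. For large $I$, therefore, $\Phi$ alternates in sign at $n+1$ points and has at least $n$ zeros. Scale the endowments as in Lemma~\ref{lem:reduction}.
\end{proof}

\begin{lemma}[Choice of the function]\label{lem:flat}
Let $\delta>0$, let $n\ge1$ be an integer, and put $\xi=8\theta(\cosh n\delta-1)$. If
\begin{equation}\label{eq:budget}
\xi\le\lambda\qquad\text{and}\qquad
2(1+\theta)L(\delta)+2\theta g(\delta)+\xi<\tfrac12\log M,
\end{equation}
then some economy satisfying \eqref{eq:near} has at least $n$ interior equilibrium prices.
\end{lemma}

\begin{proof}
Consider the entire function and the polynomial
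\[
V(\zeta)=\sum_{k\text{ odd}}e^{-k^2\delta^2/2}\,\frac{\zeta^k}k,\qquad
Q(\zeta)=\sum_{k\text{ odd},\ k\le n}\bigl(\cosh k\delta-e^{-k^2\delta^2/2}\bigr)\frac{\zeta^k}k,
\]
and let $P_0=4\theta(V+Q)$. By \eqref{eq:R}, $P_0-\theta\log R=O(\zeta^{n+1})$ at the origin.

We bound $P_0$ on the closed unit disc. For $|\zeta|<1$, $V(\zeta)$ is the expectation of $\artanh(e^{\ii\delta Z}\zeta)$ with $Z$ standard normal. Hence $|\im V|\le\pi/4$. The inequality $e^{-x^2/2}\le(1+x)e^{-x}$, valid for $x\ge0$, gives
\[
|V|\le\sum_{k\text{ odd}}\Bigl(\frac1k+\delta\Bigr)e^{-k\delta}=\frac{L(\delta)+g(\delta)}2 .
\]
Since $1-e^{-x^2/2}\le\cosh x-1$, and $(\cosh k\delta-1)/k$ increases with $k$, we also have $|Q|\le2(\cosh n\delta-1)$. Therefore
\[
|\im P_0|\le\pi\theta+\xi<\pi,\qquad |\re P_0|\le2\theta L(\delta)+2\theta g(\delta)+\xi,
\]
and $P_0$ satisfies \eqref{eq:Pcond}.

For small $\eta>0$, so does $P=P_0+\sqrt\eta\,\prod_{j=1}^n(\zeta-j\eta)$. At the points $(j+\frac12)\eta$, $j=0,\dots,n$, the added term alternates in sign and has size of order $\eta^{n+1/2}$, whereas $P_0-\theta\log R=O(\eta^{n+1})$. Lemma~\ref{lem:realize} applies.
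\end{proof}

\begin{proposition}[Lower bounds]\label{prop:lower}
We have $N(\gamma,M)\ge G(\gamma,M)/12-2$. Moreover, for fixed $M$ and $\gamma\to\infty$,
\[
N(\gamma,M)\ge\frac{\log\gamma}{\delta_M}-O_M(\log\log\gamma),
\qquad\text{where }\delta_M:=2\arcoth(M^{1/4}).
\]
\end{proposition}

\begin{proof}
Take $\delta=4\arcoth(M^\alpha)$, $t=\frac13\arcosh(\gamma-1)$ and $n=\lfloor t/\delta\rfloor-1\ge G/12-2$. We may assume $n\ge1$. The function $(\cosh x-1)e^{-x}$ is increasing on $(0,\infty)$, and $9(\cosh t-1)\le\cosh3t-1=\gamma-2$. Since $n\delta\le t-\delta$, it follows that
\[
\xi\le8\theta e^{-\delta}(\cosh t-1)\le\lambda e^{-\delta}\le\lambda g(\delta)\le\lambda .
\]
In particular $2\theta g(\delta)+\xi\le(1+\theta)g(\delta)$. On the other hand $L(\delta/2)=\alpha\log M$, so
\[
\tfrac12\log M=2(1+\theta)L(\delta/2)\ge2(1+\theta)\bigl(L(\delta)+g(\delta)\log2\bigr).
\]
As $2\log2>1$, condition \eqref{eq:budget} holds.

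For the second claim take $\delta=\delta_M+1/\log\gamma$ and $n=\lfloor(\log\gamma-2\log\log\gamma)/\delta\rfloor$. Then $\theta$ and $\xi$ are $O((\log\gamma)^{-2})$. The margin $\frac12\log M-2L(\delta)=2L(\delta_M)-2L(\delta)$ is positive and of order $1/\log\gamma$. So \eqref{eq:budget} holds for large $\gamma$.
\end{proof}

\section{Approximate sorting limits interior multiplicity}\label{sec:upper}

We prove two upper bounds. The first has the correct order for $M\ge2$. The second covers $M$ close to $1$ and gives the constant in \eqref{eq:asymp}.

\subsection{A bound from the complex price plane}

The function $\Phi$ is holomorphic on $\Omega=\mathbb C\setminus(-\infty,0]$, where all powers are principal. We use Blaschke's inequality, transferred from the right half-plane by $r\mapsto\sqrt r$. It states that if $\psi$ is holomorphic on $\Omega$, satisfies $|\psi|\le1$, and vanishes at distinct points $r_1,\dots,r_m>0$, then
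\begin{equation}\label{eq:blaschke}
|\psi(r)|\le\prod_{j=1}^m\left|\frac{\sqrt r-\sqrt{r_j}}{\sqrt r+\sqrt{r_j}}\right|,\qquad r\in\Omega .
\end{equation}
To count zeros with \eqref{eq:blaschke}, we need a price near which $\Phi$ cannot be uniformly small. Define
\[
r_-=\min_i\max\left\{\frac{\sigma_i}{4\lambda},\ \Bigl(\frac{F_i}{8\lambda^2E_i}\Bigr)^{1/(1+\theta)}\right\}.
\]

\begin{lemma}[One-sided count]\label{lem:oneside}
For any list of positive triples and any $K\ge1$, $\Phi$ has at most $C\sqrt K\log\gamma$ zeros in $(0,Kr_-]$.
\end{lemma}

\begin{proof}
Rescale so that $r_-=1$.

\emph{Step 1: a derivative of constant sign.}
Write $(1-z)^\theta=1-\sum_{k\ge1}d_kz^k$, where $d_k=\frac\theta k\prod_{j=1}^{k-1}(1-\theta/j)>0$. For an integer $n\ge1$ put
\[
H(s)=\sum_{k=1}^nd_k\bigl((1+s)^k-1\bigr).
\]
If $\theta\ge\frac12$, take $n=1$, so that $H(s)=\theta s$. If $\theta<\frac12$, take the least $n$ with $3^n-1\ge2n^2/\theta$. In this case $1-\theta/j\ge j/(j+1)$ gives
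\begin{equation}\label{eq:dn}
d_n\ge\theta/n^2\ge2/(3^n-1),
\end{equation}
and so $H(4\lambda)\ge H(2)\ge2$. In both cases $n\le C\log\gamma$ and $H(4\lambda)\ge2\lambda$.

For $r\le1$, each type satisfies $\sigma_i\ge4\lambda r$ or $F_i\ge8\lambda^2E_ir^{1+\theta}$. If the first inequality holds, then $H(\sigma_i/r)\ge2\lambda$. If it fails, the second gives $F_i\ge2\lambda\sigma_iE_ir^\theta$. Hence
\begin{equation}\label{eq:tame}
F_i+\sigma_iE_ir^\theta H(\sigma_i/r)\ge2\lambda\sigma_iE_ir^\theta,\qquad 0<r\le1 .
\end{equation}
By Leibniz's rule, with $d=1-\sum_{k\le n}d_k\le\lambda$,
\[
\frac{(-1)^n}{n!}\Phi^{(n)}(r)=\sum_i\frac{F_i+\sigma_iE_ir^\theta\bigl(H(\sigma_i/r)-d\bigr)}{(r+\sigma_i)^{n+1}} .
\]
By \eqref{eq:tame} this is positive on $(0,1]$, so Rolle's theorem leaves at most $n$ zeros of $\Phi$ there. The same inequality gives
\begin{equation}\label{eq:W}
\frac{|\Phi^{(n)}(1)|}{n!}\ge\frac W2,\qquad
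W:=\sum_i\frac{F_i+\sigma_iE_iH(\sigma_i)}{(1+\sigma_i)^{n+1}} .
\end{equation}

\emph{Step 2: a point where $\Phi$ is not small.}
Let
\[
A_1(r)=\sum_i\frac{F_i}{(1+\sigma_i)(r+\sigma_i)},\qquad
A_2(r)=\sum_i\frac{\sigma_i^2E_i}{(1+\sigma_i)(r+\sigma_i)},
\]
and $U=|\Phi(1)|+\lambda B(1)+A_1(1)+A_2(1)$. We claim that
\begin{equation}\label{eq:U}
U\le2|\Phi(1)|+3^{n+1}W .
\end{equation}
If $\theta\ge\frac12$, then $A_1(1)+A_2(1)\le2W$. Also, by \eqref{eq:tame} and $\lambda\le\theta$,
\[
\lambda B(1)=\sum_i\frac{\lambda\sigma_iE_i+\lambda\sigma_i^2E_i}{(1+\sigma_i)^2}\le\frac32W .
\]
If $\theta<\frac12$, then $A_1(1)\le A(1)=\Phi(1)+B(1)$ and $A_2(1)\le B(1)$, so $U\le2|\Phi(1)|+3B(1)$. The $i$th term of $W$ is at least $3^{-n}\sigma_iE_i/(1+\sigma_i)$. For $\sigma_i\le1$ this follows from \eqref{eq:tame}. For $\sigma_i\ge1$ it follows from $H(\sigma_i)\ge d_n(1+\sigma_i)^n/2$ and \eqref{eq:dn}. Thus $B(1)\le3^nW$, and \eqref{eq:U} holds in both cases.

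Let $r_*$ maximize $|\Phi|$ on the disc $|r-1|\le\frac12$. Cauchy's estimate and \eqref{eq:W} give $W\le2^{n+1}|\Phi(r_*)|$. Therefore
\begin{equation}\label{eq:large}
|\Phi(r_*)|\ge U/(2+6^{n+1}).
\end{equation}

\emph{Step 3: a majorant on $\Omega$.}
From $A(r)=A(1)-(r-1)A_1(r)$ and $rB(r)=B(1)+(r-1)A_2(r)$ we get
\[
\Phi(r)=\Phi(1)+(1-r^{-\lambda})B(1)-(r-1)\bigl(A_1(r)+r^{-\lambda}A_2(r)\bigr).
\]
Let $\kappa=\max\{|r|,1/|r|\}$. Then $|1-r^{-\lambda}|\le\lambda\kappa|\log r|\le\pi\lambda\kappa^2$, and so
\[
|\Phi|/U\le\pi\kappa^2\bigl(1+|A_1|/U+|A_2|/U\bigr).
\]
The functions $r$, $1/r$, $A_1$ and $A_2$ map $\Omega$ into $\Omega$. For $z\in\Omega$ we have $\max\{0,\log|z|\}\le4|z|^{1/4}\le6\re z^{1/4}$. Hence $|\Phi|/U\le e^{\re w}$, where
\[
w=\log(3\pi)+12r^{1/4}+12r^{-1/4}+6(A_1/U)^{1/4}+6(A_2/U)^{1/4}.
\]
The function $\re w$ is positive and harmonic on $\Omega$, and $w(1)<39$. Harnack's inequality on the disc $|r-1|<1$ gives $\re w(r_*)\le C$.

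\emph{Step 4: the count.}
The function $\psi=\Phi e^{-w}/U$ has the same zeros as $\Phi$ and satisfies $|\psi|\le1$. By \eqref{eq:large}, $|\psi(r_*)|\ge e^{-Cn}$. For each zero $r_j\in[1,K]$,
\[
\left|\frac{\sqrt{r_*}-\sqrt{r_j}}{\sqrt{r_*}+\sqrt{r_j}}\right|^2
=1-\frac{4\sqrt{r_j}\,\re\sqrt{r_*}}{|\sqrt{r_*}+\sqrt{r_j}|^2}\le1-\frac c{\sqrt K}.
\]
By \eqref{eq:blaschke}, there are at most $Cn\sqrt K$ such zeros.
\end{proof}

\begin{proposition}[First upper bound]\label{prop:upper1}
$N(\gamma,M)\le C\,(1+\sqrt\lambda\,M^\alpha)\log\gamma$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:oneside} to the reflected list. It shows that $\Phi$ has at most $C\sqrt K\log\gamma$ zeros in $[r_+/K,\infty)$, where
\[
r_+=\max_j\min\left\{4\lambda\sigma_j,\ \Bigl(\frac{8\lambda^2F_j}{E_j}\Bigr)^{1/(1+\theta)}\right\}.
\]
Let $i$ attain $r_-$ and let $j$ attain $r_+$. If $\sigma_j\le\sigma_i$, then $r_+/r_-\le16\lambda^2\sigma_j/\sigma_i\le16$. If $\sigma_i<\sigma_j$, then $M$-sortedness gives $r_+/r_-\le(64\lambda^4M)^{1/(1+\theta)}$. In either case
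\[
(r_+/r_-)^{1/4}\le2+3\sqrt\lambda\,M^\alpha .
\]
With $K=\max\{1,\sqrt{r_+/r_-}\}$, the intervals $(0,Kr_-]$ and $[r_+/K,\infty)$ cover $(0,\infty)$.
\end{proof}

\subsection{A bound from monotone test functions}

The next lemma shows that an increasing rational function whose poles come from equilibria cannot be too flat on a certain interval of ratio $M$. We then build such a function whose flatness is exponential in the number of poles.

\begin{lemma}[Test functions]\label{lem:test}
Let $\gamma\ge3$, and consider an $M$-sorted list with $\Phi(1)=0$ and $\Phi'(1)\ge0$. There is $s>0$ with the following property. Let $r_1,\dots,r_n\ne1$ be positive zeros of $\Phi$, and let $k(t)$ be a real linear combination of $1$ and the functions $1/(t+r_j)$ that is nondecreasing on $(0,\infty)$. Then, for $0<\eta\le1$,
\[
k(Ms/\eta)-k(\eta s)\le C\gamma M^2\eta^{-2}\bigl(k(Ms)-k(s)\bigr).
\]
\end{lemma}

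\begin{proof}
Call $i$ a buyer if $\phi_i(1)>0$ and a seller if $\phi_i(1)<0$. Since $\sum_i\phi_i(1)=0$,
\begin{equation}\label{eq:slope}
\Phi'(1)=\sum_i\phi_i(1)\frac{\sigma_i}{1+\sigma_i}-\theta B(1).
\end{equation}
As $\Phi'(1)\ge0$, there are buyers, and hence sellers. Let $i$ be a least patient seller and put $s=\sigma_i$. A buyer $j$ with $\sigma_j>s$ satisfies $\sigma_j<F_j/E_j\le MF_i/E_i<Ms$. So every buyer has $\sigma_j\le Ms$. Total purchases equal total sales, which are at most $B(1)$. Thus \eqref{eq:slope} gives $\theta\le Ms$, and $s^\theta\ge\theta^\theta/M\ge1/(2M)$.

Let $d\nu(t)=\frac{\sin\pi\theta}{\pi}\frac{t^\theta}{1+t}\,dt$ on $(0,\infty)$. Euler's integral $r^\theta=\frac{\sin\pi\theta}\pi\int_0^\infty\frac{r\,t^{\theta-1}}{r+t}\,dt$ yields $r^\theta-1=(r-1)\int d\nu(t)/(r+t)$. We claim that
\begin{equation}\label{eq:dual}
\sum_i\phi_i(1)k(\sigma_i)=\sum_i\sigma_iE_i\int\frac{k(t)-k(\sigma_i)}{t-\sigma_i}\,d\nu(t).
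\end{equation}
For $k=1$ both sides vanish. For $k(t)=(1+t)/(r_j+t)$, the left side is $A(r_j)-B(r_j)$ and the right side is $(r_j^\theta-1)B(r_j)$. These agree because $\Phi(r_j)=0$. The claim follows by linearity.

Now let $k$ be nondecreasing, normalize $k(Ms)=0$, and put $\Delta=k(Ms)-k(s)$. On the left of \eqref{eq:dual}, only sellers with $\sigma_i\in[s,Ms]$ can contribute a positive amount, and each contributes at most $\Delta\,\sigma_iE_i/(1+\sigma_i)$. All terms on the right are nonnegative. Hence some $\sigma\in[s,Ms]$ satisfies
\[
\Delta\ge\frac{\sin\pi\theta}\pi\int_0^\infty\frac{k(t)-k(\sigma)}{t-\sigma}\,\frac{1+\sigma}{1+t}\,t^\theta\,dt .
\]
For $t<\eta s$ the integrand is at least $\bigl(k(s)-k(\eta s)\bigr)t^\theta/(Ms)$. For $t>Ms/\eta$ it is at least $\bigl(k(Ms/\eta)-k(Ms)\bigr)s^{1+\theta}/t^2$. Since $\theta\le\frac12$, we have $\sin\pi\theta\ge2\theta$, and therefore
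\[
\Delta\ge c\,\theta s^\theta\eta^2M^{-1}\bigl(k(Ms/\eta)-k(\eta s)-\Delta\bigr).
\]
The bounds $s^\theta\ge1/(2M)$ and $1/\theta\le\gamma$ finish the proof.
\end{proof}

\begin{proposition}[Second upper bound]\label{prop:upper2}
If $\gamma\ge3$, then $N=N(\gamma,M)$ satisfies
\[
(N-3)\,\delta_M\le\log\bigl(C\gamma M^3N^4\bigr).
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:upper1}, $N$ is finite, so some list attains it. We may assume $N\ge2$. At one of any two consecutive zeros, $\Phi'\ge0$. Rescale so that this zero is $1$, and take $s$ from Lemma~\ref{lem:test}. Choose distinct further zeros $r_1,\dots,r_n$, with $n$ odd and $n\ge N-2$.

Write $\delta=\delta_M$, so that $\coth(\delta/2)=M^{1/4}$ and $\chi=\cosh\delta=(\sqrt M+1)/(\sqrt M-1)$. The substitution
\[
x=\chi\,\frac{t-s\sqrt M}{t+s\sqrt M}
\]
maps $(0,\infty)$ increasingly onto $(-\chi,\chi)$, and $[s,Ms]$ onto $[-1,1]$. Put $x=\frac12(\zeta+1/\zeta)$ with $|\zeta|\le1$. The points $t=-r_j$ correspond to distinct real numbers $\zeta_j$ with $|\zeta_j|<e^{-\delta}$. The associated Chebyshev--Markov function is
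\[
T(x)=\frac12\Bigl(\Pi(\zeta)+\frac1{\Pi(\zeta)}\Bigr),\qquad
\Pi(\zeta)=\prod_{j=1}^n\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.
\]
Because $\Pi(1/\zeta)=1/\Pi(\zeta)$, $T$ is rational in $x$, and hence in $t$. Its only poles on the $t$-sphere are simple poles at the points $-r_j$.

For real $\zeta$, as $|\zeta|$ falls from $1$ to $e^{-\delta}$, each factor of $\Pi$ keeps the sign of $\zeta$ and its modulus falls from $1$. Since $n$ is odd, $T$ is increasing on $(-\chi,-1]$ and on $[1,\chi)$. On $[-1,1]$ we have $T(\cos\varphi)=\cos\Theta(\varphi)$, where $\Theta(0)=0$, $\Theta(\pi)=n\pi$ and
\[
0<\Theta'(\varphi)=\sum_j\frac{1-\zeta_j^2}{|1-\zeta_je^{\ii\varphi}|^2}\le nM^{1/4}.
\]
Thus $|\sin\Theta|\le nM^{1/4}\min\{\varphi,\pi-\varphi\}$, and $|T'|=\Theta'|\sin\Theta|/\sin\varphi\le\frac\pi2n^2\sqrt M$ on $[-1,1]$.

To restore monotonicity, let $\ell(x)=(x-q)/(1-qx)$ with $q=2\zeta_1/(1+\zeta_1^2)$. Its pole is at $t=-r_1$. Since $|q|<1/\chi$, it is increasing on $(-\chi,\chi)$, with $\ell'\ge(1-|q|)/(1+|q|)\ge M^{-1/2}$ on $[-1,1]$. Hence $k=T+2n^2M\ell$, viewed as a function of $t$, is admissible in Lemma~\ref{lem:test}, and
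\[
k(Ms)-k(s)=2+4n^2M .
\]

Finally, let $\delta'=(1-1/n)\delta$ and $y=e^{-\delta'}$. The points $x=\cosh\delta'$ and $x=-\cosh\delta'$ correspond to $t=Ms/\eta$ and $t=\eta s$, where
\[
1\ge\eta=\sqrt M\,\tanh\frac{\delta+\delta'}2\,\tanh\frac{\delta}{2n}
\ge\frac{\sqrt M}n\tanh^2\frac\delta2=\frac1n .
\]
Moreover
\[
|\Pi(y)\Pi(-y)|=\prod_j\frac{y^2-\zeta_j^2}{1-\zeta_j^2y^2}\le y^{2n}.
\]
By the arithmetic--geometric mean inequality, $T(\cosh\delta')-T(-\cosh\delta')\ge y^{-n}=e^{(n-1)\delta}$. Lemma~\ref{lem:test} now gives $e^{(n-1)\delta}\le C\gamma M^3n^4$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Number of interior equilibria]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\gamma>2$ and $M>1$,
\[
c\bigl(1+G(\gamma,M)\bigr)\le N(\gamma,M)\le C\bigl(1+G(\gamma,M)\bigr),
\]
with $G$ as in \eqref{eq:G}. For each fixed $M>1$, the asymptotic formula \eqref{eq:asymp} holds. Both statements remain true if the supremum defining $N$ is taken only over economies satisfying \eqref{eq:near}.
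\end{theorem}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:lower} and $N\ge1$, and the examples satisfy \eqref{eq:near}. We turn to the upper bounds.

Suppose $M\ge2$. Then $M^\alpha\ge2^{1/8}$, so $\arcoth(M^\alpha)\le CM^{-\alpha}$ and $G\ge cM^\alpha\arcosh(\gamma-1)$. For $\gamma>2$ we have
\[
\log\gamma\le1+\arcosh(\gamma-1),\qquad\sqrt\lambda\,\log\gamma\le C\arcosh(\gamma-1).
\]
In the second inequality, both sides have order $\sqrt{\gamma-2}$ as $\gamma\downarrow2$ and order $\log\gamma$ as $\gamma\to\infty$. Proposition~\ref{prop:upper1} now gives $N\le C(1+G)$.

Suppose $M\le2$. If $\gamma\le3$, Proposition~\ref{prop:upper1} gives $N\le C$. If $\gamma\ge3$, we use Proposition~\ref{prop:upper2}. Here $\delta_M>2$, so $4\log N\le N\delta_M/2+C$, and hence $N\le C+2(\log\gamma)/\delta_M$. This is at most $C(1+G)$, because $\log\gamma\le\arcosh(\gamma-1)$ and $\arcoth(M^\alpha)\le\arcoth(M^{1/8})\le C\delta_M$ in this range.

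For fixed $M$, Proposition~\ref{prop:upper1} gives $\log N=O_M(\log\log\gamma)$ as $\gamma\to\infty$. Substituting this into Proposition~\ref{prop:upper2} gives the upper bound in \eqref{eq:asymp}.
\end{proof}

\section{The uniqueness threshold and corner equilibria}\label{sec:corner}

In this section we count all equilibria, interior or not. The first proof compares buyers with sellers, in the spirit of \cite{GW2018}. Its example belongs to the symmetric family of \cite{TW2017}.

\begin{theorem}[Exact range of uniqueness]\label{thm:unique}
Let $\gamma>1$, $M\ge1$, $a>0$ and $b\ge0$. Every $M$-sorted economy has a unique equilibrium price if and only if \eqref{eq:threshold} holds.
\end{theorem}

\begin{proof}
Put $m=M^{1/4}$ and $\tau=(m-1)/(m+1)=\tanh(\frac18\log M)$. Then \eqref{eq:threshold} reads $\tau^2\le\theta$.

Assume $\tau^2\le\theta$, and let $t_i=\sigma_iE_ir^\theta/F_i$. By Lemma~\ref{lem:demand}, type $i$ buys good $x$ if $t_i<1$ and sells it if $t_i>1$. If all types switch at the same price, that price is the only equilibrium. Otherwise an equilibrium exists by continuity, and all equilibria lie in the open interval on which there are both buyers and sellers. On this interval, the ratio of total purchases to total sales is locally Lipschitz in $r$. It is strictly decreasing provided that, for almost every $r$, the elasticity $d\log|\hat\phi_i|/d\log r$ of each seller exceeds that of each buyer. We check this condition.

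An unconstrained type has elasticity
\[
\frac{\theta t_i}{t_i-1}-\frac r{r+\sigma_i},
\]
which is negative for a buyer and greater than $-1$ for a seller. A constrained buyer has elasticity $-1$, and a constrained seller has elasticity $\theta$. It remains to compare an unconstrained seller $i$ with an unconstrained buyer $j$. The difference of their elasticities is
\[
\frac\theta2\Bigl(\coth\frac{\log t_i}2+\coth\frac{\log(1/t_j)}2\Bigr)
-\Bigl(\frac r{r+\sigma_i}-\frac r{r+\sigma_j}\Bigr).
\]
This is positive if $\sigma_i\ge\sigma_j$. Otherwise let $u=\frac14\log(t_i/t_j)>0$ and $v=\frac14\log(\sigma_j/\sigma_i)>0$. By convexity, the first term is at least $\theta\coth u$. The second bracket is less than $\tanh v$ unless $r=\sqrt{\sigma_i\sigma_j}$. By $M$-sortedness, $u+v\le\frac14\log M$. Since $\log\tanh$ is increasing and concave, $\tanh u\tanh v\le\tau^2\le\theta$. The difference is therefore positive almost everywhere, and the equilibrium is unique.

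If $\tau^2>\theta$, consider the two types
\begin{equation}\label{eq:two}
(\sigma_1,E_1,F_1)=(1/m,\ m,\ 1/m),\qquad(\sigma_2,E_2,F_2)=(m,\ 1/m,\ m),
\end{equation}
which satisfy \eqref{eq:near}. Here $\phi_2(1)=-\phi_1(1)=\tau$ and $B(1)=1$, so \eqref{eq:slope} gives $\Phi'(1)=\tau^2-\theta>0$. Since $\Phi$ is positive near $0$ and negative for large $r$, it has at least three zeros. Apply Lemma~\ref{lem:reduction}.
\end{proof}

\begin{remark}[Relation with the sorting theorem]
For $M=1$, Theorem~\ref{thm:unique} recovers the conclusion of \cite{LM2026} for strictly positive endowments, and shows that it survives binding nonnegativity constraints. For $\gamma\le2$, condition \eqref{eq:threshold} holds for every $M$. This is why Theorem~\ref{thm:main} concerns only $\gamma>2$ and $M>1$.
\end{remark}

\begin{theorem}[No bound with corners]\label{thm:corner}
Let $b>0$ and suppose that \eqref{eq:threshold} fails. Then, for every $n$, some $M$-sorted economy has at least $n$ equilibrium prices.
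\end{theorem}

\begin{proof}
Take the types \eqref{eq:two}, with endowments scaled up so that both are unconstrained near $p=1$. Their joint net demand for good $x$ is $\omega(p-1)+o(p-1)$ for some $\omega>0$.

Let $\eta>0$ be small. For each odd integer $k$ with $|k|<2n$, add a group of $K$ types with $e=f=\omega\eta/K$ and $\beta=1/(1+k\eta)$. All ratios $E_i/F_i$ belong to $\{M^{-1/2},1,M^{1/2}\}$, so the economy is $M$-sorted.

Fix $p\ne1+k\eta$. As $K\to\infty$, the unconstrained net demand of a member of group $k$ tends to $h(1-(\beta p)^\eps)/(p+(\beta p)^\eps)\ne0$, while the member's endowment tends to zero. For large $K$ the group is therefore at a corner. Its total net demand is $\omega\eta/p$ if $p<1+k\eta$, and $-\omega\eta$ if $p>1+k\eta$.

Consider the prices $p=1+(2l\pm\frac12)\eta$, for integers $|l|\le n$, and take $K$ large enough for all of them. At such a price $n+l$ groups sell and $n-l$ groups buy. Aggregate excess demand is
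\[
\omega\eta\Bigl(2l\pm\frac12+\frac{n-l}p-(n+l)\Bigr)+o(\eta)=\pm\frac{\omega\eta}2+o(\eta),
\]
with an error term that does not depend on $K$. For small $\eta$, it changes sign at least $4n+1$ times.
\end{proof}

\subsection{A numerical illustration}

Suppose that all shifted endowments are within a factor $2$ of a common bundle, so that $M=16$. Theorem~\ref{thm:unique} guarantees uniqueness for $\gamma\le10$, and \eqref{eq:two} gives three equilibria for every larger $\gamma$. Since $\delta_{16}=\log3$, the largest number of interior equilibria in this class is $\log_3\gamma+O(\log\log\gamma)$.

Now fix $\gamma=4$. Uniqueness is guaranteed up to $M=(2+\sqrt3)^4\simeq194$, and $N(4,M)$ has order $M^{3/16}$ as $M\to\infty$. For instance, take the example of \cite{LM2026}, with $\sigma=(1,2,4)$ and $h=4$, and reverse its endowments, so that $E=(14,7,5)$ and $F=(5,7,14)$. The coefficient ratios of that paper become $96/208<107/214<26/48$, so its ratio-chain test fails at each link. The economy is $7.84$-sorted, however, and its equilibrium is unique.

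\section{Economic interpretation of approximate sorting}\label{sec:econ}

A rise in $p$ moves income from the buyers of good $x$ to its sellers. At an interior allocation, this can raise demand for $x$ only if some sellers are less patient than some buyers. Exact sorting excludes that pattern. Under $M$-sortedness it can occur, but at any given price only among types whose values of $\sigma$ lie in a window $[s,Ms]$. The demand curves of types in such a window are close to being linearly dependent. Further oscillations of aggregate demand therefore require exponentially fine cancellation among them, and must still overcome a substitution effect of order $1/\gamma$. This explains why the interior count grows like $\log\gamma$ and why it is bounded independently of $I$.

Corners change the mechanism. When $b>0$, a very poor type switches from buying all it can to selling all it has over a short range of prices. Each poor group thus cuts its own step into aggregate demand. In Theorem~\ref{thm:corner}, groups with an arbitrarily small total endowment turn one unstable equilibrium into many.

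These are worst-case statements. In our examples the discount factors $\beta_i=\sigma_i^\gamma$ may be widely dispersed, and the equilibria may lie close together.

\section{Concluding remarks}\label{sec:conclusion}

The sorting theorem of \cite{LM2026} is uniform in both the number of types and the curvature. When sorting is relaxed by a factor $M>1$, the first uniformity survives for interior equilibria, in the form of the bound in Theorem~\ref{thm:main}. The second is lost for every $M>1$, even near equal shares, although only at a logarithmic rate.

Two questions remain open. We have not determined whether $N(\gamma,M)/M^\alpha$ converges as $M\to\infty$ for fixed $\gamma>2$. Our arguments also use a single relative price, and we do not know whether a comparable bound holds with three or more goods.

\end{document}
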